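\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,natbib}
\def\hat{\widehat}
\def\bX{{\bm X}}
\def\bx{{\bm x}}
\def\bW{{\bm W}}
\def\bC{{\bm C}}
\def\bphi{{\bm \phi}}
\def\bbeta{{\bm \beta}}
\def\bSigma{{\bm \Sigma}}
\def\Var{{\rm Var}}
\def\cN{{\cal N}}
\def\cT{{\cal T}}
\def\cG{{\cal G}}
\def\cE{{\cal E}}
\def\nuR{\nu_{\rm R}}
\def\nuA{\nu_{\rm A}}
\def\nuL{\nu_{\rm L}}

\title{\textbf{Optimal Covariate Adjustment for the Wilcoxon Statistic and Test under Rank-Preserving Treatment Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much efficiency baseline covariates can add to the Wilcoxon-Mann-Whitney test when outcomes are continuous and the treatment effect is rank preserving, as is a constant shift on any monotone scale. The answer can be far larger than what the nonparametric efficiency bound allows. It is attained by calibrating on functions of the covariates and the within-treatment ranks. The resulting statistic is semiparametrically efficient in the rank-preserving model. It needs no smoothness or moment condition on the data, and it has one limiting distribution under all covariate-adaptive randomization schemes with root-$n$ balance on finitely many strata. The Pitman efficiency of the associated test is given by a Sturm-Liouville problem and, when it is finite, no test can guarantee more. Relative to the unadjusted test under simple randomization, this efficiency is at least $(1-\xi)^{-3/2}$, where $\xi$ is Chatterjee's coefficient of dependence of the outcome on the covariates. This bound is sharp, and it exceeds one under every form of dependence.
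\end{abstract}

\section{Introduction}

Suppose that $n$ units are sampled at random and that unit $i$, with baseline covariate vector $\bX_i$, receives a treatment $A_i\in\{1,...,J\}$, $J\ge2$. The outcome $Y_t$ under treatment $t$ has an unknown continuous distribution function $F_t$, and only $Y_{iA_i}$ is observed for unit $i$. Treatment $t$ has target proportion $\pi_t>0$ and is given to $n_t$ units. Two treatments $j$ and $k$ are often compared through the Wilcoxon two sample statistic
\[
U_{jk}=\frac1{n_jn_k}\sum_{i:A_i=j}\ \sum_{l:A_l=k}I(Y_{ij}\le Y_{lk}),
\]
which estimates $\theta_{jk}=\int F_j\,dF_k$ and on which the Wilcoxon-Mann-Whitney test is based.

\citet{LouA} calibrate $U_{jk}$ on the covariate means and obtain a test that applies under covariate-adaptive randomization. Let $V=F_j(Y_j)$ be the population rank of the outcome. Against a location shift, Pitman's asymptotic relative efficiency (ARE) of their test relative to the unadjusted test is $1/(12\nuL)$, where $\nuL\le1/12$ is the residual variance in the linear regression of $V$ on $\bX$. This gain is guaranteed in a strong sense: it depends only on the distribution of $(V,\bX)$, and so it is the same whatever the scale on which the shift acts. Adjustment by arbitrary functions of $\bX$ replaces $\nuL$ with
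\[
\nuA=E\{\Var(V\mid\bX)\}
\]
and reaches the nonparametric efficiency bound \citep{ZTD,Vermeulen,Mao}; see \citet{Armstrong} for such bounds under general designs. Recent work adds shape preservation \citep{LouB}, design-based theory \citep{ChenLi} and win statistics \citep{ZhangB}. In the present problem, however, adjustment by functions of $\bX$ gains nothing from a covariate that leaves $E(V\mid\bX)$ constant, no matter how much it reveals about the outcome.

The purpose of this paper is to find the largest gain that can be guaranteed in this sense by any test, and a test that delivers it. We start from the fact that a constant shift on any scale leaves the joint distribution of the rank and the covariates unchanged. For such \emph{rank-preserving} effects, the rank of a unit within its own treatment group can be used as if it were a baseline covariate. Assuming that the randomization has root-$n$ balance on finitely many strata, we obtain three results.
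\begin{enumerate}
\item Calibration on functions of within-treatment ranks and covariates gives an estimator of $\theta_{jk}$ that is semiparametrically efficient in the rank-preserving model (Theorems 1 and 2).
\item Against every rank-preserving local alternative, the associated test has ARE $1/(12\nuR)$ relative to the unadjusted test under simple randomization, provided $\nuR>0$. No test can guarantee more (Theorem 3). For smooth distributions,
\[
\nuR=\int_0^1g(v)\,dv,\qquad -g''+qg=1,\qquad g(0)=g(1)=0,
\]
where $q(v)$ is the Fisher information about $v$ in the distribution of $\bX$ given $V=v$. A version of this formula holds for every distribution.
\item With $\xi$ denoting the dependence coefficient of \citet{DSS}, \citet{Chatterjee} and \citet{AC}, we always have
\[
\frac1{12\nuR}\ \ge\ \max\Big\{\frac1{12\nuA},\ (1-\xi)^{-3/2}\Big\},
\]
and the bound in terms of $\xi$ is sharp (Theorem 4). Hence every covariate that is not independent of the outcome yields a gain.
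\end{enumerate}
In one example the ARE is 3.6, whereas every adjustment by functions of $\bX$ has ARE at most 1. The restriction to rank-preserving effects matters. Our null hypothesis is that $(Y_j,\bX)$ and $(Y_k,\bX)$ have the same distribution, and against unrestricted alternatives nothing beyond $1/(12\nuA)$ can be guaranteed (Section 3.2).

Several ingredients have a history. Rank preservation is a form of the rank similarity of \citet{CH}, and \citet{DongShen} and \citet{FL} test it by comparing the relation between ranks and covariates across treatment groups. We use such comparisons to reduce variance. Sturm-Liouville equations are known to govern information bounds in transformation models with a parametric core \citep{Bickel,BKRW}; here the distribution of $(V,\bX)$ is unknown and arbitrary. Other methods that exploit a homogeneous effect rank the residuals on a specified scale \citep{Rosenbaum,Ghosh} or fit a Gaussian copula \citep{Wuthrich}.

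Section 2 constructs the estimator and gives its asymptotic theory. Section 3 treats tests, their efficiency, and confidence intervals. Section 4 works out three examples in closed form.

\section{Calibrating on Ranks and Covariates}

\subsection{Randomization and rank-preserving effects}

Treatments are assigned using a function $Z$ of $\bX$ with finitely many levels, each of positive probability. Let $n_z$ be the number of units with $Z_i=z$, and $n_{zt}$ the number of these with $A_i=t$. We assume the following.
\begin{description}
\item (D) Given $Z_1,...,Z_n$, the assignments are drawn by a fixed rule, independently of all outcomes and covariates, and $n_{zt}-\pi_tn_z=O_p(\sqrt n)$ for all $z$ and $t$.
\end{description}
The root-$n$ rate is the one used by \citet{LouB}. It holds for simple randomization, for stratified permuted blocks, and for Pocock-Simon minimization with two equally allocated treatments and squared imbalances \citep{HuZhang}.

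The rank $V_t=F_t(Y_t)$ is uniform on $(0,1)$ for each $t$. We call the treatment effects rank preserving if the following holds.
\begin{description}
\item (R) The distribution $P$ of $(V_t,\bX)$ is the same for all $t$.
\end{description}
Condition (R) holds whenever $(Y_t,\bX)\sim(h_t(Y_1),\bX)$ for strictly increasing functions $h_t$, which need not be known. It covers additive and multiplicative effects, including both simulation models of \citet{LouA}. It places no restriction on $P$ or on $F_1,...,F_J$. From now on $(V,\bX)\sim P$.

\subsection{Rank calibration}

For a unit with $A_i=t$, let $\hat V_i=\hat F_t(Y_{it})$, where $\hat F_t$ is the empirical distribution function of group $t$. Take a vector $\bphi(v,\bx)$ of finitely or countably many functions, with Euclidean or $\ell^2$ norm, and put
\[
\bar\bphi_t=\frac1{n_t}\sum_{i:A_i=t}\bphi(\hat V_i,\bX_i),\qquad \bar\bphi=\sum_{t=1}^J\frac{n_t}n\,\bar\bphi_t .
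\]
Under (R), $\bar\bphi_t-\bar\bphi$ estimates zero. Indeed its distribution does not involve $F_1,...,F_J$ at all, so it can be added to $U_{jk}$ without removing any of the treatment effect.

To choose the coefficients we must allow for the estimation of the ranks. As for other bivariate rank statistics \citep{RSZ}, $\bar\bphi_t$ behaves, up to a constant, like the group mean of
\begin{equation}\label{W}
\bW(v,\bx)=\bphi(v,\bx)+E\{\dot\bphi(V,\bX)I(v\le V)\},
\end{equation}
where a dot denotes differentiation in $v$. Let $\cN_\phi$ be the closed linear span in $L^2(P)$ of the centered coordinates of $\bW$. We require the following of $\bphi$.
\begin{description}
\item (F) $\bphi$ is twice continuously differentiable in $v\in[0,1]$; the norms of $\bphi$, $\dot\bphi$ and $\ddot\bphi$ are bounded; and $\cN_\phi$ contains the centered indicators of the levels of $Z$.
\end{description}
The last requirement holds if these indicators are among the coordinates of $\bphi$. It also holds if $\bphi$ is \emph{complete}, by which we mean that its coordinates are nonzero multiples of all products $v^m\chi_l(\bx)$, $m=0,1,...$, where the $\chi_l$ are bounded and span a dense subspace of the square integrable functions of $\bX$. One choice is complete and satisfies (F) for every $P$. With $\tilde\bx$ the coordinatewise arctangent of $\bx$, take the monomials in $(v,\tilde\bx)$, scaled so that
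\[
\bphi(v,\bx)^\top\bphi(v',\bx')=\exp(vv'+\tilde\bx^\top\tilde\bx').
\]

For $A_i=t$, estimate (\ref{W}) by
\[
\hat\bW_i=\bphi(\hat V_i,\bX_i)+\frac1{n_t}\sum_{l:A_l=t}\dot\bphi(\hat V_l,\bX_l)I(\hat V_i\le\hat V_l).
\]
Let $\hat a_i=\hat F_k(Y_{ij})$ if $A_i=j$ and $\hat a_i=\hat F_j(Y_{ik})$ if $A_i=k$. In group $t=j,k$, let $\hat\bSigma_t$ be the sample covariance matrix of the $\hat\bW_i$, and $\hat\bC_t$ their sample covariance with the $\hat a_i$. We use the ridge coefficients $\hat\bbeta_t=(\hat\bSigma_t+\lambda_n{\bm I})^{-1}\hat\bC_t$, where throughout the paper $\lambda_n$ is a nonrandom sequence with
\[
\lambda_n\to0,\qquad n\lambda_n^3\to\infty .
\]
The rank calibrated Wilcoxon statistic is
\begin{equation}\label{UR}
U^{\rm R}_{jk}=U_{jk}+(\bar\bphi_j-\bar\bphi)^\top\hat\bbeta_j-(\bar\bphi_k-\bar\bphi)^\top\hat\bbeta_k .
\end{equation}
When $\bphi$ does not depend on $v$, this is the calibration of \citet{LouA} apart from the ridge term. In general (\ref{UR}) uses the outcomes only through their ranks. It uses $\bphi$ only through inner products, so it can be computed from Gram matrices even when $\bphi$ is infinite dimensional.

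\subsection{Asymptotic theory}

Put $a_j=F_k\circ F_j^{-1}$ and $a_k=F_j\circ F_k^{-1}$. For $t=j,k$, write $a_t(V)-Ea_t(V)=b_t+r_t$, where $b_t\in\cN_\phi$ and $r_t$ is orthogonal to $\cN_\phi$.
\vspace{3mm}

\noindent{\bf Theorem 1}. Under (D), (R) and (F), $\sqrt n(U^{\rm R}_{jk}-\theta_{jk})$ converges in distribution to $N(0,\sigma^2_\phi)$, possibly degenerate, where
\[
\sigma_\phi^2=\frac{Er_j^2}{\pi_j}+\frac{Er_k^2}{\pi_k}+E(b_k-b_j)^2 .
\]

To evaluate this variance for complete $\bphi$ without assuming anything about $P$, we define Fisher information through integration by parts. Call an open interval $K\subset(0,1)$ \emph{regular} if there is a function $\ell$ with $E\{\ell^2(V,\bX)I(V\in K)\}<\infty$ such that
\begin{equation}\label{ibp}
E\{\eta'(V)\chi(\bX)\}=-E\{\eta(V)\chi(\bX)\ell(V,\bX)\}
\end{equation}
for all bounded $\chi$ and all continuously differentiable $\eta$ with compact support in $K$. Let $\Omega$ be the union of the regular intervals. Since (\ref{ibp}) determines $\ell$ almost surely, a single $\ell$ serves on all of $\Omega$. Set $\ell=0$ elsewhere, and
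\[
q(v)=E\{\ell^2(V,\bX)\mid V=v\}.
\]
For example, suppose that $\bX$ given $V=v$ has a density $c(\bx\mid v)$ that is locally absolutely continuous in $v$, with locally integrable Fisher information. Then $\Omega=(0,1)$, $\ell=\partial\log c/\partial v$, and $q$ is that information.

Let $\cG$ be the set of absolutely continuous functions $g$ on $[0,1]$ that vanish outside $\Omega$ and satisfy
\[
\cE(g)=\int_0^1(g'^2+qg^2)\,dv<\infty .
\]

\noindent{\bf Theorem 2}. Assume (D), (R) and (F), and let $\bphi$ be complete.
\begin{enumerate}
\item[(i)] For every nondecreasing $a:(0,1)\to[0,1]$, the squared distance from $a(V)-Ea(V)$ to $\cN_\phi$ is $\max_{g\in\cG}\{2\int g\,da-\cE(g)\}$. For $a(v)=v$ it equals $\nuR=\int_0^1g_*\,dv$, where $g_*$ is the unique member of $\cG$ that is a weak solution of
\begin{equation}\label{SL}
-g''+qg=1\quad\mbox{on }\Omega .
\end{equation}
Moreover $g_*>0$ on $\Omega$.
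\item[(ii)] $U^{\rm R}_{jk}$ is semiparametrically efficient in the model defined by (R). That is, it is regular along all quadratic mean differentiable paths in this model, and the limiting distribution of any other such estimator is the convolution of $N(0,\sigma_\phi^2)$ with some distribution.
\end{enumerate}

The proofs are in the Appendix. We add three comments.
\begin{enumerate}
\item[(i)] The variance $\sigma_\phi^2$ does not depend on the randomization scheme. It is smaller than the asymptotic variance of $U_{jk}$ under simple randomization by
\[
\frac{E(\pi_jb_k+\pi_kb_j)^2}{\pi_j\pi_k(\pi_j+\pi_k)}+\frac{(1-\pi_j-\pi_k)E(b_j-b_k)^2}{\pi_j+\pi_k}.
\]
This has the form of the gain in \citet{LouA}, and it can only grow when $\cN_\phi$ is enlarged. For complete $\bphi$, $\cN_\phi$ contains all centered square integrable functions of $\bX$, so that $U_{jk}^{\rm R}$ is at least as efficient as any calibration on such functions. In particular $\nuR\le\nuA$.
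\item[(ii)] Equality $\nuR=\nuA$ is exceptional. With $m(\bX)=E(V\mid\bX)$, it requires $V-m(\bX)$ to be orthogonal to $\cN_\phi$. By Lemma 1 in the Appendix, this forces $g_*(V)\ell(V,\bX)=m(\bX)-E\{m(\bX)\mid V\}$. Thus the score of $\bX$ given $V$ must be that of a one-parameter exponential family whose sufficient statistic is $m(\bX)$.
\item[(iii)] Without (R), $U^{\rm R}_{jk}$ need not be consistent. For complete $\bphi$, $\max_t\|\bar\bphi_t-\bar\bphi\|$ is $O_p(n^{-1/2})$ under (R) and has a positive limit otherwise. One can therefore revert to ordinary calibration when it exceeds $n^{-1/4}$. This guards against fixed violations of (R), but not against violations of order $n^{-1/2}$.
\end{enumerate}

\section{Inference}

\subsection{Testing}

Consider the hypothesis of no treatment difference,
\[
H_0:\ (Y_j,\bX)\sim(Y_k,\bX).
\]
It implies (R) for $t=j,k$, and we assume nothing about the other treatments. Within model (R), $H_0$ is the same as $F_j=F_k$; outside it, $H_0$ is stronger. The null variance of \citet{LouA} also uses a consequence of $H_0$ that $F_j=F_k$ does not imply, namely that the two regression coefficients are equal.

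The test uses groups $j$ and $k$ only. Put $\omega=\pi_j^{-1}+\pi_k^{-1}$ and
\[
T=U_{jk}-\tfrac12+(\bar\bphi_j-\bar\bphi_k)^\top(\hat\bbeta_j+\hat\bbeta_k)/2 .
\]
Let $\hat\nu_t$ be the sample variance of $\hat a_i-\hat\bbeta_t^\top\hat\bW_i$ in group $t$, and $\hat\nu=(\hat\nu_j+\hat\nu_k)/2$. With $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ the standard normal distribution function, we reject $H_0$ when
\begin{equation}\label{test}
\sqrt n\,|T|>z_{\alpha/2}\sqrt{\omega\hat\nu}.
\end{equation}
The one-sided version rejects when $\sqrt n\,T>z_\alpha\sqrt{\omega\hat\nu}$.

One may instead compare $|T|$ with its values when the labels $j$ and $k$ are permuted within the levels of $Z$. Under $H_0$ and (D), given all $Z_i$ and $A_i$, the observations from these two groups within a stratum are independent and identically distributed. This permutation test therefore has level at most $\alpha$ for every $n$.

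\subsection{Comparison of tests by Pitman's ARE}

We consider all rank-preserving local alternatives.
\begin{description}
\item (L) Condition (R) holds for $t=j,k$ with a fixed $P$, while $F_j$ and $F_k$ may vary with $n$ so that $\sup_y|F_j(y)-F_k(y)|\to0$ and $\sqrt n(\theta_{jk}-\frac12)\to\delta$.
\end{description}
A fixed null distribution satisfies (L) with $\delta=0$. The location shift $(Y_k,\bX)\sim(Y_j+\gamma n^{-1/2},\bX)$, where $Y_j$ has a square integrable density $f$, satisfies it with $\delta=\gamma\int f^2$. Our benchmark is the unadjusted test under simple randomization, for which $\sqrt n(U_{jk}-\frac12)$ has limit $N(\delta,\omega/12)$. Let $\nu_\phi$ be the squared distance from $V-\frac12$ to $\cN_\phi$, so that $\nu_\phi=\nuR$ for complete $\bphi$.
\vspace{3mm}

\noindent{\bf Theorem 3}. Assume (D) and (F).
\begin{enumerate}
\item[(i)] Under (L), $\sqrt n\,T$ converges in distribution to $N(\delta,\omega\nu_\phi)$ and $\hat\nu\to\nu_\phi$ in probability. If $\nu_\phi>0$, test (\ref{test}) has asymptotic level $\alpha$ under $H_0$, and for $\delta\ne0$ its ARE relative to the benchmark is $1/(12\nu_\phi)$. If also the alternatives are contiguous to a fixed null distribution with the same $P$, the permutation test has the same limiting power.
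\item[(ii)] Let $\nuR>0$ and $\delta>0$, and let $F$ be a continuous distribution function. There are alternatives satisfying (L), with $F_k\le F\le F_j$, that have the following property. Any sequence of tests with asymptotic level $\alpha$ at the null distribution given by $P$ and $F_j=F_k=F$ has, against these alternatives, limiting power at most
\[
1-\Phi\big(z_\alpha-\delta/\sqrt{\omega\nuR}\,\big).
\]
For complete $\bphi$, the one-sided version of (\ref{test}) has this limiting power under every sequence satisfying (L).
\item[(iii)] If $\Omega=(0,1)$, then $F$ can be chosen, with a bounded continuous density, so that the alternatives in (ii) are location shifts.
\end{enumerate}

Thus $1/(12\nuR)$ is the largest ARE that can be guaranteed against rank-preserving alternatives. When $\Omega=(0,1)$, it is already the largest that can be guaranteed against location shifts. The competing tests in (ii) need not be rank tests, and they may be constructed with knowledge of $P$ and $F$.

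The next result shows how large this ARE must be. For a continuous outcome, Chatterjee's coefficient is
\[
\xi=6\int_0^1\Var\{P(V>v\mid\bX)\}\,dv .
\]
It equals 0 exactly when the outcome is independent of $\bX$, it equals 1 exactly when the outcome is a function of $\bX$, and it can be estimated consistently without tuning \citep{AC}.
\vspace{3mm}

\noindent{\bf Theorem 4}. For every distribution $P$,
\[
12\,\nuR\le(1-\xi)^{3/2}.
\]
For each $L\in(0,1]$ there is a $P$ with $1-\xi=L^2$ and $12\nuR=L^3$. This pair of values is also approached by distributions with $\Omega=(0,1)$ and bounded $q$.
\vspace{3mm}

We elaborate on Theorems 3 and 4, taking $\bphi$ complete.
\begin{enumerate}
\item[(i)] When $\nuR>0$, the rank calibrated test needs asymptotically at most the fraction $(1-\xi)^{3/2}$ of the units that the benchmark needs against alternatives (L). By Theorem 3(ii), no test can promise a smaller fraction on the basis of $\xi$. Adjustment by functions of $\bX$ has no such property, because $\xi>0$ is compatible with $12\nuA=1$; see \citet{AR} for the relation between these two quantities.
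\item[(ii)] Against a location shift with finite variance, the ARE of the benchmark relative to the two sample t-test is at least 0.864 \citep{HL}. Hence the ARE of (\ref{test}) relative to the unadjusted t-test under simple randomization is at least $0.864(1-\xi)^{-3/2}$. This exceeds 1 as soon as $\xi\ge0.093$.
\item[(iii)] If $\nuR=0$, which happens exactly when $\Omega$ is empty, then $\sqrt n\,T\to\delta$ in probability and we regard the ARE as infinite. The critical value in (\ref{test}) is then not justified, but the permutation test keeps its level.
\item[(iv)] Some restriction on the alternatives is necessary for going beyond $1/(12\nuA)$. Outside (L) one may perturb $P$ by the densities $1+\epsilon\{v-m(\bx)\}$, and the proof of Theorem 3(ii) then gives the same bound on power with $\nuA$ in place of $\nuR$. We claim no gain for (\ref{test}) against such alternatives.
\end{enumerate}

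\subsection{Confidence interval}

Let $\hat\sigma^2$ be $\hat\nu_j/\pi_j+\hat\nu_k/\pi_k$ plus the sample variance of $(\hat\bbeta_k-\hat\bbeta_j)^\top\hat\bW_i$ over all $n$ units. Under the conditions of Theorem 1, its proof shows that $\hat\sigma^2\to\sigma_\phi^2$ in probability. If $\sigma_\phi>0$, the interval $U^{\rm R}_{jk}\pm z_{\alpha/2}\hat\sigma/\sqrt n$ therefore covers $\theta_{jk}$ with probability tending to $1-\alpha$.

\section{Examples}

Equation (\ref{SL}) can be solved explicitly in the following three models. To evaluate $\nuA$ and $\xi$, let $C$ be the copula of two copies of $V$, or of $1-V$, that are conditionally independent given $\bX$. Then $12\nuA=4-12\iint C$ and $\xi=6\int C(v,v)\,dv-2$.
\begin{enumerate}
\item Normal outcome. Let $(Y,\bX)$ be jointly normal with $Y$ standard and squared multiple correlation $R^2<1$, and put $\kappa=R^2/(1-R^2)$. Then $q(\Phi(y))=\kappa/\Phi'(y)^2$. If $-g'(\Phi(y))$ has coefficients $e_m$, $m\ge1$, in the orthonormal Hermite basis, then $\cE(g)=\sum e_m^2(1+\kappa/m)$. The coefficients $c_m$ of $\Phi(y)-\frac12$ satisfy $\sum c_m^2u^m=\arcsin(u/2)/(2\pi)$. Hence
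\[
12\nuR=12\sum_{m\ge1}\frac{mc_m^2}{m+\kappa}=\frac6\pi\int_0^1\frac{u^\kappa\,du}{\sqrt{4-u^2}} .
\]
Also $12\nuL=1-3R^2/\pi$, $12\nuA=1-\frac6\pi\arcsin\frac{R^2}2$, and $\xi=\frac3\pi\arcsin\frac{1+R^2}2-\frac12$.
\item Exponential outcome. Let $X$ be standard exponential and, given $X$, let $Y$ be exponential with rate $X$. With $u=1-v$, the distribution of $X$ given $V=v$ is gamma with shape 2 and scale $u$. Hence $q=2/u^2$, $g_*=-\frac13u^2\log u$, and $12\nuR=4/9$. Here $C(u,u')=uu'/(u+u'-uu')$, so that $12\nuA=40-4\pi^2$ and $\xi=12\log2-8$. Also $12\nuL=2/3$.
\item Double-exponential outcome. Attach an independent fair sign to $Y$ in the previous model, so that the covariate affects only the spread. With $u=\min(v,1-v)$, we have $q=2/u^2$, $g_*=\frac13u^2\{\frac12-\log(2u)\}$, and $12\nuR=5/18$. By symmetry $12\nuL=12\nuA=1$, while $\xi=3\log2-2$.
\end{enumerate}

\begin{table}[htbp]
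\centering
\caption{ARE relative to the unadjusted test against rank-preserving local alternatives.}\label{t1}
\vspace{2mm}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{3}{c}{Calibration on} & Lower bound\\ \cline{2-4}\noalign{\smallskip}
Outcome & $\bX$ & all functions of $\bX$ & ranks and $\bX$ & $(1-\xi)^{-3/2}$\\
\midrule
Normal, $R^2=1/2$ & 1.91 & 1.93 & 1.95 & 1.74\\
Exponential & 1.50 & 1.92 & 2.25 & 1.77\\
Double-exponential & 1.00 & 1.00 & 3.60 & 1.13\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{t1} shows that linear calibration is close to the best possible in the normal example. In the other two, where the covariate affects the spread of the outcome, rank calibration gains much more. These values are limits for a fixed $P$. We have not studied how quickly they are approached.

\appendix

\section{Proof of Theorem 1}

We allow the $F_t$ to vary with $n$, provided $P$ is fixed and $a_j,a_k$ converge in $L^2(0,1)$. The functions $b_t$ and $r_t$ then refer to the limits.

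\paragraph{Step 1: consequences of (D).} Let $V_i=F_{A_i}(Y_{iA_i})$ and $S_i=(V_i,\bX_i)$. Given ${\cal F}_n=\sigma(Z_i,A_i:i\le n)$, the $S_i$ are independent with distributions $P_{Z_i}$, where $P_z=P(\cdot\mid Z=z)$. Write $Qh=\int h\,dQ$, let $\hat P_t$ be the empirical distribution of the $S_i$ in group $t$, and decompose
\[
\Delta_t=\hat P_t-P=\frac1{n_t}\sum_{i:A_i=t}(\delta_{S_i}-P_{Z_i})+\sum_z\Big\{\frac{n_{zt}}{n_t}-P(Z=z)\Big\}P_z .
\]
The coefficients in the last sum are ${\cal F}_n$-measurable and $O_p(n^{-1/2})$, and each $P_z$ is bounded by a constant multiple of $P$. For nonrandom functions $h$ with values in a Hilbert space, which may depend on $n$, the conditional Chebyshev inequality gives
\begin{equation}\label{one}
\|\Delta_th\|=O_p(n^{-1/2})\,(P\|h\|^2)^{1/2}.
\end{equation}
For uniformly bounded functions of two arguments, and with $s=t$ allowed,
\begin{equation}\label{two}
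\|(\Delta_s\otimes\Delta_t)h\|=O_p(n^{-1}).
\end{equation}
To see (\ref{two}), note that the terms $\{(\delta_{S_i}-P_{Z_i})\otimes(\delta_{S_l}-P_{Z_l})\}h$ with $i\ne l$ are bounded, and conditionally orthogonal for distinct pairs $\{i,l\}$. Their sum is thus $O_p(n)$, as is the sum of the terms with $i=l$. Each remaining part of $(\Delta_s\otimes\Delta_t)h$ is a coefficient of order $n^{-1/2}$ times either another such coefficient or a conditionally centered average.

Next, if $\psi_1,...,\psi_J\in L^2(P)$ have mean zero and a common conditional mean $\mu(Z)$, then
\begin{equation}\label{clt}
n^{-1/2}\sum_i\psi_{A_i}(S_i)\to N\Big(0,\sum_t\pi_tP\psi_t^2\Big)\quad\mbox{in distribution}.
\end{equation}
Indeed, by the central limit theorem in each cell $(z,t)$, the conditional distribution of $n^{-1/2}\sum_i\{\psi_{A_i}(S_i)-\mu(Z_i)\}$ given ${\cal F}_n$ converges in probability to $N(0,\sum_t\pi_tP\psi_t^2-P\mu^2)$. The remaining term $n^{-1/2}\sum_i\mu(Z_i)$ is ${\cal F}_n$-measurable and has limit $N(0,P\mu^2)$.

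\paragraph{Step 2: linearization.} Applying (\ref{two}) to $I\{F_j^{-1}(v)\le F_k^{-1}(v')\}$ gives
\begin{equation}\label{Ulin}
U_{jk}-\theta_{jk}=\Delta_ka_k-\Delta_ja_j+O_p(n^{-1}).
\end{equation}
The Dvoretzky-Kiefer-Wolfowitz inequality in each cell gives $\sup|\hat F_t-F_t|=O_p(n^{-1/2})$. Hence $\hat V_i-V_i$ and $\hat a_i-a_{A_i}(V_i)$ are $O_p(n^{-1/2})$ uniformly in $i$. Put $h\{(v,\bx),(v',\bx')\}=\dot\bphi(v,\bx)I(v'\le v)$. A Taylor expansion and (\ref{two}) yield
\begin{equation}\label{philin}
\bar\bphi_t=\hat P_t\bphi+(\hat P_t\otimes\Delta_t)h+O_p(n^{-1})=P\bphi+\Delta_t\bW+O_p(n^{-1}).
\end{equation}
Similarly, $\hat\bW_i-\bW(S_i)=\Delta_th(\cdot,S_i)+O_p(n^{-1/2})$ uniformly over group $t$. Separating the contribution of unit $i$ to $\Delta_t$ and taking conditional second moments, we get
\begin{equation}\label{What}
n_t^{-1}\sum_{i:A_i=t}\|\hat\bW_i-\bW(S_i)\|^2=O_p(n^{-1}).
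\end{equation}

\paragraph{Step 3: the coefficients.} Define the bounded operator $B\bbeta=\bbeta^\top(\bW-P\bW)$ into $L^2(P)$. The closure of its range is $\cN_\phi$. Put $\bSigma=B^*B$, $\bC_t=B^*a_t$, and $\bbeta_t=(\bSigma+\lambda_n)^{-1}\bC_t$. By the spectral theorem, $\|\bbeta_t\|\le\lambda_n^{-1/2}$, and the contractions $BB^*(BB^*+\lambda_n)^{-1}$ converge strongly to the projection on $\cN_\phi$. Thus $B\bbeta_t\to b_t$ in $L^2(P)$.

By (\ref{What}), and by (\ref{one}) applied to $a_t$, $\bW$, $a_t\bW$ and $\bW\bW^\top$ (with the Hilbert-Schmidt norm), both $\hat\bSigma_t-\bSigma$ and $\hat\bC_t-\bC_t$ are $O_p(n^{-1/2})$. Therefore
\[
\hat\bbeta_t-\bbeta_t=(\hat\bSigma_t+\lambda_n)^{-1}\{\hat\bC_t-\bC_t-(\hat\bSigma_t-\bSigma)\bbeta_t\}=O_p(n^{-1/2}\lambda_n^{-3/2})=o_p(1).
\]
Together with (\ref{philin}) and (\ref{one}), this gives, for every group $s$,
\begin{equation}\label{cal}
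(\bar\bphi_s-P\bphi)^\top\hat\bbeta_t=\Delta_s(B\bbeta_t)+o_p(n^{-1/2})=\hat P_sb_t+o_p(n^{-1/2}).
\end{equation}

\paragraph{Step 4: conclusion.} By (\ref{Ulin}) and (\ref{cal}), $\sqrt n(U_{jk}^{\rm R}-\theta_{jk})=n^{-1/2}\sum_i\psi^*_{A_i}(S_i)+o_p(1)$, where
\begin{equation}\label{psi}
\psi_t^*=b_k-b_j+I(t=k)\,r_k/\pi_k-I(t=j)\,r_j/\pi_j .
\end{equation}
By (F), $E(r_t\mid Z)=0$, so (\ref{clt}) applies. Orthogonality gives $\sum_t\pi_tP\psi_t^{*2}=\sigma_\phi^2$, which proves the theorem.

For the variance estimators, write
\[
\hat\bbeta_t^\top(\hat\bW_i-P\bW)-b_t(S_i)=(\hat\bbeta_t-\bbeta_t)^\top(\hat\bW_i-P\bW)+\bbeta_t^\top\{\hat\bW_i-\bW(S_i)\}+(B\bbeta_t-b_t)(S_i).
\]
The mean square of each term on the right, over any group, is $o_p(1)$. The law of large numbers in each cell then gives $\hat\nu_t\to Er_t^2$ and $\hat\sigma^2\to\sigma_\phi^2$ in probability.

\section{Proof of Theorem 2}

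Let $\cT$ be the orthogonal complement of $\cN_\phi$ among the mean zero functions in $L^2(P)$. Let $H^1$ denote the absolutely continuous functions on $[0,1]$ with square integrable derivative. By a partition of unity and smoothing, (\ref{ibp}) holds for all $\eta\in H^1$ with compact support in $\Omega$. Taking $\chi=1$ shows that $E(\ell\mid V)=0$. For $g\in\cG$, put
\[
s_g=-g'(V)-g(V)\ell(V,\bX).
\]
Then $Es_g^2=\cE(g)$, $E(s_g\mid V)=-g'(V)$, and $E\{s_gI(V>v)\}=g(v)$. The truncations ${\rm sign}(g)(|g|-\epsilon)_+$ have compact support in $\Omega$. As $\epsilon\downarrow0$ they converge to $g$ uniformly and in the norm $\cE^{1/2}$, because $g'=0$ almost everywhere on $\{g=0\}$.
\vspace{3mm}

\noindent{\bf Lemma 1}. For complete $\bphi$, $\cT=\{s_g:g\in\cG\}$, and $E(s\mid\bX)=0$ for $s\in\cT$.
\vspace{2mm}

\noindent{\em Proof}. For $s\in L^2(P)$ with mean zero, put $g(v)=E\{sI(V>v)\}$. Then $g\in H^1$ and $g(0)=g(1)=0$. By (\ref{W}) and Fubini's theorem, $s\in\cT$ if and only if
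\begin{equation}\label{star}
E\{s\,\eta(V)\chi(\bX)\}=E\{g(V)\eta'(V)\chi(\bX)\}
\end{equation}
for all $\eta(v)=v^m$ and $\chi=\chi_l$. By approximating first $\chi$ and then $\eta$, this is equivalent to (\ref{star}) for all bounded $\chi$ and all $\eta\in H^1$. The choice $\eta=1$ gives $E(s\mid\bX)=0$.

Let $g\in\cG$. If $g$ has compact support in $\Omega$, then (\ref{ibp}) applied to $g\eta$ is (\ref{star}) for $s=s_g$. Truncation extends this to all of $\cG$. Thus $s_g\in\cT$.

Conversely, let $s\in\cT$, and let $K$ be an open interval whose closure lies in $\{g\ne0\}$. For $\eta$ supported in $K$, (\ref{star}) applied to $\eta/g$ is (\ref{ibp}) with $\ell=-(s+g')/g$. Hence $\{g\ne0\}\subset\Omega$ and $\int qg^2\le E(s+g')^2<\infty$, so $g\in\cG$. Now $s$ and $s_g$ satisfy (\ref{star}) with the same right side. Since the products $\eta\chi$ span a dense subspace of $L^2(P)$, we have $s=s_g$. \hfill$\Box$

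\paragraph{Proof of (i).} We have $E\{a(V)s_g\}=-\int ag'\,dv=\int g\,da$. By Lemma 1, the projection of $a(V)$ on $\cT$ is $s_{g_a}$, where $g_a$ is the unique maximizer of $2\int g\,da-\cE(g)$ over $\cG$. Its squared norm is the maximum, which equals $\int g_a\,da$. Smooth functions with compact support in $\Omega$ are dense in $\cG$, so $g_a$ is characterized within $\cG$ by the weak equation $-g''+qg=da$ on $\Omega$. Also $g_a\ge0$, since $|g_a|$ is a maximizer too.

For $a(v)=v$, the equation shows that $g_*$ is continuously differentiable on $\Omega$. Suppose that $g_*(v_0)=0$ with $v_0\in\Omega$. Then $g_*'(v_0)=0$, and on an interval $[v_0,v_1]\subset\Omega$,
\[
0\le g_*(v)\le\int_{v_0}^v(v-u)q(u)g_*(u)\,du\le(v_1-v_0)\Big(\int_{v_0}^{v_1}q\Big)\max_{[v_0,v_1]}g_* .
\]
For $v_1$ close to $v_0$ this forces $g_*=0$ on the interval, contradicting (\ref{SL}). \hfill$\Box$
\vspace{3mm}

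The lower bounds need submodels with prescribed scores.
\vspace{3mm}

\noindent{\bf Lemma 2}. Let $g=g_a$, with $a$ as in (i). There are increasing bijections $\Gamma_\epsilon$ of $(0,1)$, $\epsilon\in\mathbb R$, with $\Gamma_0(v)=v$ and $\partial\Gamma_\epsilon/\partial\epsilon=g(\Gamma_\epsilon)$, that have the following property. If $P_\epsilon\ll P$ is a quadratic mean differentiable path through $P$ with score $w$, then the distribution of $(\Gamma_\epsilon(V),\bX)$ under $P_\epsilon$ is quadratic mean differentiable at $\epsilon=0$ with score $w+s_g$.
\vspace{2mm}

\noindent{\em Proof}. On a component $(v_0,v_1)$ of $\{g>0\}$, the function $g'+a$ has a nondecreasing version, because its derivative is $qg$. If $g'>1$ at some point, then $g'>0$ to the right of that point, which contradicts $g(v_1)=0$. In the same way $g'\ge-1$. Therefore a primitive $h$ of $1/g$ maps $(v_0,v_1)$ onto $\mathbb R$. Define $\Gamma_\epsilon(v)=h^{-1}\{h(v)+\epsilon\}$ on each component, and $\Gamma_\epsilon(v)=v$ on $\{g=0\}$, where $s_g=0$ almost surely.

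On $\{g(V)>0\}$, let $M$ label the component containing $V$, and put $Y^\circ=h(V)$. Apply (\ref{star}) to $\eta=\eta_0\circ h$ on one component at a time, for $\eta_0$ in a countable dense set of smooth functions with compact support. This gives, almost surely,
\[
E\{\eta_0'(Y^\circ)\mid M,\bX\}=E\{s_g\,\eta_0(Y^\circ)\mid M,\bX\}.
\]
So the conditional distribution of $Y^\circ$ has a finite signed measure as its derivative, and hence has a density $p$. It follows that $p$ is absolutely continuous with $p'=-s_gp$. Since $\int s_g^2p<\infty$, $\sqrt p$ has the square integrable derivative $-s_g\sqrt p/2$.

In these coordinates $\Gamma_\epsilon$ acts on root densities as the translation $\tau_\epsilon$ by $\epsilon$. For each $(M,\bX)$, $(\tau_\epsilon\sqrt p-\sqrt p)/\epsilon$ converges to $s_g\sqrt p/2$ in $L^2(\mathbb R)$ and its norm is at most that of the limit. By dominated convergence, the convergence also holds after integration over $(M,\bX)$. With $D_\epsilon=dP_\epsilon/dP$,
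\[
\frac{\tau_\epsilon\sqrt{D_\epsilon p}-\sqrt p}\epsilon=\tau_\epsilon\frac{\sqrt{D_\epsilon p}-\sqrt p}{\epsilon}+\frac{\tau_\epsilon\sqrt p-\sqrt p}\epsilon\ \to\ \tfrac12(w+s_g)\sqrt p ,
\]
because translations are strongly continuous isometries. On $\{g(V)=0\}$ nothing is moved and the score is $w$. \hfill$\Box$

\paragraph{Proof of (ii).} Consider quadratic mean differentiable paths $P_{t,\epsilon}$ for the distributions of $(Y_t,\bX)$, with a common marginal for $\bX$. Express their scores $\psi_t$ as functions of $(V,\bX)$; they have a common conditional mean given $Z$. Put ${\cal I}=\sum_t\pi_tP\psi_t^2$ and $\epsilon=\gamma n^{-1/2}$. The assignment rule cancels from the likelihood ratio, whose logarithm is $\Lambda_n=2\sum_i\log\{1+w_{A_i}(S_i)/2\}$, with $w_t=2\{(dP_{t,\epsilon}/dP_{t,0})^{1/2}-1\}$.

We follow the proof of Theorem 7.2 in \citet{vdV}. Differentiability gives $\sqrt n\,w_t\to\gamma\psi_t$ in $L^2(P)$ and $nPw_t\to-\gamma^2P\psi_t^2/4$. By (\ref{one}), $\sum_iw_{A_i}(S_i)=\gamma n^{-1/2}\sum_i\psi_{A_i}(S_i)-\gamma^2{\cal I}/4+o_p(1)$. Working in each cell, we also get $\sum_iw^2_{A_i}(S_i)\to\gamma^2{\cal I}$ and $\max_i|w_{A_i}(S_i)|\to0$ in probability. Expanding the logarithm,
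\begin{equation}\label{lan}
\Lambda_n=\gamma n^{-1/2}\sum_i\psi_{A_i}(S_i)-\gamma^2{\cal I}/2+o_p(1),
\end{equation}
which with (\ref{clt}) is local asymptotic normality. Since $\theta_{jk}$ is bilinear with a bounded kernel, its derivative along the path is
\begin{equation}\label{der}
\dot\theta=P(a_k\psi_k)-P(a_j\psi_j).
\end{equation}

Suppose that the path satisfies (R). Then $E_\epsilon\{F_{t,\epsilon}(Y_t)^m\chi_l(\bX)\}$ does not depend on $t$. It is the expectation of a bounded function of $m+1$ independent observations, and its derivative at zero is $P(\psi_tW)$, where $W$ is (\ref{W}) for the function $v^m\chi_l(\bx)$. Hence all $\psi_t$ have the same projection on $\cN_\phi$. By (\ref{psi}) and (\ref{der}), it follows that $\sum_t\pi_tP(\psi_t^*\psi_t)=\dot\theta$. Le Cam's third lemma now shows that $U_{jk}^{\rm R}$ is regular.

Finally, let $P_\epsilon$ have density proportional to $1/(1+e^{-2\epsilon w})$ with respect to $P$, where $w=b_k-b_j$. This path has score $w$. Draw $(V,\bX)$ from $P_\epsilon$. For treatment $k$, move $V$ by the map $\Gamma_{\epsilon/\pi_k}$ built from $a_k$; for treatment $j$, move it by the map $\Gamma_{-\epsilon/\pi_j}$ built from $a_j$; for the other treatments leave it unchanged. Then apply $F_t^{-1}$ to obtain $Y_t$. All these maps are strictly increasing, so the path satisfies (R). By Lemma 2 its scores are $\psi_t^*$, so that $\dot\theta={\cal I}=\sigma_\phi^2$. When $\sigma_\phi>0$, the convolution theorem \citep{Hajek70} states that the limit of any regular estimator has the factor $N(0,\dot\theta^2/{\cal I})=N(0,\sigma_\phi^2)$. When $\sigma_\phi=0$ there is nothing to prove. \hfill$\Box$

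\section{Proof of Theorem 3}

(i) Under (L), $a_j$ and $a_k$ converge uniformly to the identity. Let $r$ be the residual of $V-\frac12$ after projection on $\cN_\phi$. The derivations of (\ref{Ulin}), of (\ref{cal}) for $s=j,k$, and of the limit of $\hat\nu_t$ involve only groups $j$ and $k$. They give $\hat\nu\to\nu_\phi$ and
\begin{equation}\label{Tlin}
T=\theta_{jk}-\tfrac12+\hat P_kr-\hat P_jr+o_p(n^{-1/2}).
\end{equation}
Since $E(r\mid Z)=0$, (\ref{clt}) with $\psi_t=0$ for $t\ne j,k$ gives the stated limit. The ARE is the ratio of $\delta^2/(\omega\nu_\phi)$ to $12\delta^2/\omega$.

Under $H_0$, the data with randomly permuted labels have, group by group, the same distribution as the original data. So (\ref{Tlin}) holds for them too, and the remainder is also negligible in conditional probability given the data. The permutation mean of $\hat P_kr-\hat P_jr$ is $\sum_z(n_{zk}/n_k-n_{zj}/n_j)\bar r_z=o_p(n^{-1/2})$, where $\bar r_z$ is the mean of $r$ over the two groups in stratum $z$. Apply the central limit theorem for sampling without replacement \citep{Hajek60} in each stratum; its Lindeberg condition holds because $Er^2<\infty$. It follows that the permutation distribution of $\sqrt n\,T$ converges in probability to $N(0,\omega\nu_\phi)$. The permutation critical value therefore converges to $z_{\alpha/2}\sqrt{\omega\nu_\phi}$ under $H_0$, and hence under contiguous alternatives.

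(ii) Let $\Gamma_\epsilon$ be the maps of Lemma 2 for $g_*$, let $r=s_{g_*}$, and put $\epsilon=\delta/(\omega\nuR\sqrt n)$. With $(V,\bX)\sim P$, set
\[
Y_k=F^{-1}\{\Gamma_{\epsilon/\pi_k}(V)\},\qquad Y_j=F^{-1}\{\Gamma_{-\epsilon/\pi_j}(V)\},
\]
and keep the other treatments fixed. Both outcomes have rank $V$. Since $g_*$ is nonnegative and bounded, $F_k\le F\le F_j$ and $\sup|F_j-F_k|\to0$. The scores are $r/\pi_k$ and $-r/\pi_j$, and $E(Vr)=Er^2=\nuR$. By (\ref{der}), $\dot\theta=\omega\nuR$, so (L) holds with the given $\delta$. By (\ref{lan}), the null limit of $\Lambda_n$ is $N(-\kappa^2/2,\kappa^2)$ with $\kappa=\delta/\sqrt{\omega\nuR}$. The Neyman-Pearson lemma bounds the limiting power by $1-\Phi(z_\alpha-\kappa)$. Attainment follows from (i).

(iii) If $\Omega=(0,1)$, then $g_*>0$ on $(0,1)$, and the function $h$ in Lemma 2 maps $(0,1)$ onto $\mathbb R$. Take $F=h^{-1}$, whose density is $g_*\circ F$. Then $Y_k=h(V)+\epsilon/\pi_k$ and $Y_j=h(V)-\epsilon/\pi_j$.

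\section{Proof of Theorem 4}

Put $D(v)=E[\Var\{I(V>v)\mid\bX\}]$, so that $\int_0^1D=(1-\xi)/6$. For $g\in\cG$, Lemma 1 gives $g(v)=E[s_g\{I(V>v)-P(V>v\mid\bX)\}]$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{point}
g(v)^2\le D(v)\,\cE(g).
\end{equation}

\paragraph{Step 1: the Green function.} Let $[v_0,v_1]\subset\Omega$, so that $q$ is integrable on this interval. Let $p_1$ and $p_2$ solve $p''=qp$ there, with $p_1(v_0)=0<p_1'(v_0)$ and $p_2(v_1)=0>p_2'(v_1)$. Since $q\ge0$, $p_1$ increases and $p_2$ decreases. The Wronskian $p_1'p_2-p_1p_2'$ is thus a positive constant, which we normalize to 1. Put $\rho=(p_1p_2)^{1/2}$.

For $v\in(v_0,v_1)$, the function $u\mapsto p_1\{\min(u,v)\}\,p_2\{\max(u,v)\}$, extended by zero, belongs to $\cG$. Its value at $v$ is $\rho^2(v)$, and integration by parts shows that its energy $\cE$ is also $\rho^2(v)$. By (\ref{point}),
\begin{equation}\label{diag}
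\rho^2\le D\quad\mbox{on }(v_0,v_1).
\end{equation}

\paragraph{Step 2: removing $q$.} We use the classical Liouville transformation based on the diagonal $\rho^2$ of the Green function; compare \citet{DH}. The Wronskian identity gives $\rho''=q\rho-1/(4\rho^3)$. It also shows that $u=\log(p_1/p_2)$ maps $(v_0,v_1)$ onto $\mathbb R$ with $du=dv/\rho^2$. Let $g\in\cG$ have compact support in $(v_0,v_1)$, and write $g(v)=\rho(v)y(u)$. Integration by parts gives
\[
\cE(g)=\int\Big\{\rho^2\Big(\frac{dy}{dv}\Big)^2+y^2\rho\,(q\rho-\rho'')\Big\}dv=\int_{\mathbb R}\Big\{y'(u)^2+\frac{y(u)^2}4\Big\}du .
\]
The inequality of \citet{Nagy} states that $\int y^4\le3^{-1/2}(\int y^2)^{3/2}(\int y'^2)^{1/2}$ whenever $y$ and $y'$ are square integrable on $\mathbb R$. For $s,t\ge0$ we have $s^{3/2}t^{1/2}\le\frac{3\sqrt3}{16}(s+t)^2$. Taking $s=\int y^2/4$ and $t=\int y'^2$, we obtain $\int y^4\le\frac32\cE(g)^2$. By H\"older's inequality and (\ref{diag}),
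\begin{equation}\label{local}
\Big(\int g\,dv\Big)^2=\Big(\int\rho^3y\,du\Big)^2\le\Big(\int\rho^4du\Big)^{3/2}\Big(\int y^4du\Big)^{1/2}\le\sqrt{\frac32}\,\Big(\int_{v_0}^{v_1}D\,dv\Big)^{3/2}\cE(g).
\end{equation}

\paragraph{Step 3: the bound.} A compact subset of $\Omega$ is covered by finitely many disjoint open intervals with closures in $\Omega$. Apply (\ref{local}) on each of them, and use the Cauchy-Schwarz inequality and the superadditivity of $s\mapsto s^{3/2}$. This gives
\[
\Big(\int g\Big)^2\le\sqrt{\frac32}\,\Big(\frac{1-\xi}6\Big)^{3/2}\cE(g)=\frac{(1-\xi)^{3/2}}{12}\,\cE(g)
\]
for every $g\in\cG$ with compact support in $\Omega$, and by truncation for every $g\in\cG$. Since $\int g_*=\cE(g_*)=\nuR$, the inequality of the theorem follows.

\paragraph{Step 4: sharpness.} Let $X=\max(V-L,0)$. Then $D(v)=v(L-v)/L$ for $v<L$ and $D(v)=0$ otherwise, so $1-\xi=L^2$. The interval $(0,L)$ is regular with $q=0$. The function $g(v)=v(L-v)_+/2$ in Theorem 2(i) gives $\nuR\ge L^3/12$, so equality holds.

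Now let $X_\epsilon=X+\epsilon N$, with $N$ an independent standard normal variable. Then $\Omega=(0,1)$ and $q(v)=\epsilon^{-2}I(v>L)$, and the same $g$ gives $\nuR\ge L^3/12$. Adding noise cannot decrease $D(v)$. Conversely, $P(V>v\mid X)$ can be approximated in mean square by bounded continuous functions of $X$, and evaluating these at $X_\epsilon$ shows that the upper limit of the new $D(v)$, as $\epsilon\to0$, is at most the old one. By dominated convergence $1-\xi\to L^2$, and then $12\nuR\to L^3$ by Step 3.

\end{document}
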